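\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sum}{\operatorname{Sum}}
\newcommand{\Fid}{\operatorname{Fid}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ini}{\mathrm{in}}
\renewcommand{\phi}{\varphi}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Phase Transitions of Irrational Order\\ in the Crisanti--Sommers Formula with Vector Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Crisanti--Sommers formula for vector spins cannot in general be reduced to a finite dimensional analytic variational problem. The examples are three constrained copies of a spherical $2+4$ spin model, with temperatures depending on the copy. For every $\alpha>5$ outside a locally finite set, the parameters can be chosen so that the zero field free energy has a singularity of order exactly $\alpha$ in one of the overlap constraints. A susceptibility has critical exponent $2\alpha/5$ at the same point. To identify the minimizers, we prove a lower bound for the functional of any even model, which is sharp along these examples.
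\end{abstract}

\section{Introduction}

The free energy of a spherical spin glass is the minimum of the functional of Crisanti and Sommers \cite{CS}, as proved by Talagrand \cite{Tal} and Chen \cite{Chen}. This variational problem is infinite dimensional only in appearance. Jagannath and Tobasco \cite{JT} confined its minimizer to an explicit family with finitely many parameters, even under full replica symmetry breaking.

Ko \cite{Ko1,Ko} extended the formula to $n$ copies with constrained overlaps, a model going back to \cite{FPV,PT}. The order parameter now includes a monotone path of $n\times n$ matrices. It is natural to ask whether Ko's formula can also be improved to a finite dimensional one.

In this paper we show that no such formula with analytic ingredients exists, already for $n=3$ and a Hamiltonian of degree four. It would force all critical exponents to be rational. We construct phase transitions, inside the region of full replica symmetry breaking, whose order varies continuously with the parameters.

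The minimizers of Ko's functional and its zero temperature limit were studied by Auffinger and Zhou \cite{AZ}. Simultaneous symmetry breaking of different components was studied in \cite{BS,CM}. More recently, the free energy of non-convex spherical models was identified in \cite{CM2,HBC}, and Chen, Issa and Mourrat \cite{CIM} recast the multi-species Crisanti--Sommers formula as a concave problem with a unique optimizer. These formulas are all infinite dimensional. We do not know of an earlier mixed $p$-spin model, with scalar or vector spins, having a transition of irrational order.

\subsection{The Limit of the Free Energy}

Let $\sigma^1,\dots,\sigma^n$ lie on the sphere of radius $\sqrt N$ in $\R^N$. Given $h\in\R^n$ and vectors $\beta_p\in\R^n_+$ for even $p\ge2$, with $\sum_p2^p\|\beta_p\|^2<\infty$, the Hamiltonian is
\[
H_N=\sum_{j\le n}\Big(\sum_p\frac{\beta_p(j)}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}\sigma^j_{i_1}\cdots\sigma^j_{i_p}+h(j)\sum_{i\le N}\sigma_i^j\Big).
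\]
The independent standard Gaussians $g_{i_1,\dots,i_p}$ are shared by all copies. For a positive definite matrix $Q$ with unit diagonal, let
\[
F(Q,h)=\lim_{\eps\to0}\lim_{N\to\infty}\frac1N\,\mathbb E\log\int\mathbf 1\Big\{\max_{j,k}\big|N^{-1}\sigma^j\cdot\sigma^k-Q_{jk}\big|\le\eps\Big\}e^{H_N},
\]
where the integral is over the product of the uniform probability measures.

Inequalities between symmetric matrices refer to the positive semidefinite order. We write $\langle A,B\rangle=\tr(AB)$, $|A|$ for the determinant, $\Sum A$ for the sum of the entries, and $\odot$, $A^{\circ p}$ for entrywise products and powers. Set
\[
\xi(A)=\sum_p\beta_p\beta_p^\T\odot A^{\circ p},\qquad \Xi(A)=\Sum\xi(A).
\]
Derivatives of $\xi$ are entrywise. By the Schur product theorem, $\xi''(A)\ge0$ for $A\ge0$, and $\xi'$ is monotone on positive semidefinite matrices. For sequences
\begin{equation}\label{eq:seq}
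0=x_0<x_1<\dots<x_{r-1}=1,\qquad 0=Q_0\le Q_1\le\dots\le Q_{r-1}<Q_r=Q,
\end{equation}
put $D_k=\sum_{k\le j\le r-1}x_j(Q_{j+1}-Q_j)$ and
\begin{equation}\label{eq:Cr}
\begin{split}
2\sC_r={}&\log|D_{r-1}|-\sum_{k=1}^{r-2}\frac1{x_k}\log\frac{|D_{k+1}|}{|D_k|}+\langle Q_1-Q_0,D_1^{-1}\rangle\\
&+\langle hh^\T,D_1\rangle+\sum_{k=1}^{r-1}x_k\big(\Xi(Q_{k+1})-\Xi(Q_k)\big).
\end{split}
\end{equation}
For a monotone Lipschitz path $\Phi$ on $[0,S]$ from $0$ to some $A<Q$, and a non-decreasing $x:[0,S]\to[0,1]$, put $\hat\Phi(s)=Q-A+\int_s^Sx\Phi'$ and
\begin{equation}\label{eq:C}
2\sC(x,\Phi)=\langle hh^\T,\hat\Phi(0)\rangle+\Xi(Q)-\Xi(A)+\log|Q-A|+\int_0^S\langle x\,\xi'(\Phi)+\hat\Phi^{-1},\Phi'\rangle\,ds.
\end{equation}
This is the functional of \cite{Ko}, with an arbitrary parametrization and with the final piece, on which $x=1$, integrated out.

\begin{theo}[{\cite[Theorems 1--3]{Ko}}]\label{thm:Ko}
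We have $F(Q,h)=\inf\sC_r=\inf\sC$. The first infimum is over $r\ge2$ and the sequences \eqref{eq:seq}, normalized as in \cite[Sections 2--3]{Ko}.
\end{theo}

\subsection{Transitions of Irrational Order}

Take $n=3$ and positive numbers $\lambda_1=\lambda_2$ and $\lambda_3$. Consider the model
\begin{equation}\label{eq:model}
\beta_2(j)=\frac{\lambda_j}{\sqrt2},\qquad\beta_4(j)=\frac{\lambda_j^2}{\sqrt{12}},\qquad\beta_p=0\ \text{ for }p>4.
\end{equation}
We vary only the overlap of the first two copies. Let $B$ have entries $B_{12}=B_{21}=1$ and zeros elsewhere, and let $Q_\delta=Q+\delta B$. The response to opposite fields on these two copies is
\[
\chi(\delta)=\lim_{u\to0}\frac{2}{u^2}\big(F(Q_\delta,uf)-F(Q_\delta,0)\big),\qquad f=\frac{(1,-1,0)}{\sqrt2}.
\]

\begin{theo}\label{thm:main}
There is a set $\mathscr E\subset(5,\infty)$, with finitely many points in each bounded interval, for which the following holds. For every non-integer $\alpha>5$ there are a model \eqref{eq:model} and a positive definite $Q$ with unit diagonal such that:

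\noindent\textup{(a)} For some polynomial $P$ and constants $C_+,C_-$,
\[
F(Q_\delta,0)=P(\delta)+C_\pm|\delta|^\alpha+o(|\delta|^\alpha)\qquad\text{as }\delta\to0^\pm.
\]
If $\alpha\notin\mathscr E$, then $(C_+,C_-)\ne(0,0)$.

\noindent\textup{(b)} The limit $\chi(\delta)$ exists for small $|\delta|$. It equals $1/\lambda_1$ for $\delta\le0$, and for some $c>0$,
\[
\chi(\delta)=1/\lambda_1-(c+o(1))\,\delta^{2\alpha/5}\qquad\text{as }\delta\to0^+.
\]
\end{theo}

Say that a function of $\delta$ has a \emph{finite dimensional analytic formula} if it is obtained from $G(\delta,u_1,\dots,u_k)$ by successive infima and suprema in the real variables $u_i$. Here $(\delta,u)$ ranges over a compact semianalytic set, and $G$ is real analytic near that set.

\begin{cor}\label{cor}
If $\alpha\notin\mathscr E$ is irrational, the function $\delta\mapsto F(Q_\delta,0)$ of Theorem~\ref{thm:main} is not subanalytic near $0$. In particular, it has no finite dimensional analytic formula on any neighborhood of $0$.
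\end{cor}

\begin{rem}
The minimizing measure $dx$ that we construct is supported on an interval starting at $0$. For $\delta\ne0$ it has an atom inside this interval, at a distance of order $|\delta|^{\alpha/5}$ from $0$. The increments of $\Phi$ are degenerate before this atom and positive definite after it.
\end{rem}

\begin{rem}
The order is an algebraic function of a parameter $m\in(1/3,1)$, given by \eqref{eq:omega} and $\alpha=5/\omega$. For $m=1/2$, the exponent in (b) is $(5+\sqrt{13})/3$. We do not know whether $\mathscr E$ can be taken empty, or whether irrational orders occur for $n=2$.
\end{rem}

\subsection{A Lower Bound for the Functional}

For one copy, convexity shows that a solution of the first order conditions is a minimizer. For matrix paths we use a lower bound instead. For $V,P\ge0$, let $\Fid(V,P)=\tr\big((V^{1/2}PV^{1/2})^{1/2}\big)$. Set
\[
\Xi_A(X)=\Xi(A+X)-\Xi(A)-\langle\xi'(A),X\rangle,\qquad g_D(X)=-\log|I-D^{-1}X|-\tr(D^{-1}X).
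\]
We call $A$ \emph{terminal} for $Q$ if $0\le A<Q$ and
\begin{equation}\label{eq:terminal}
\Xi_A(X)\le g_{Q-A}(X)\qquad\text{for all }0\le X<Q-A.
\end{equation}

\begin{theo}\label{thm:lower}
Consider any of the even models above. Let $\Phi$ and $L$ be continuous, piecewise $C^1$ paths on $[0,S]$. Suppose that $\Phi$ increases from $0$ to a terminal matrix $A$, and that $L$ decreases from $hh^\T$ to $0$. Then
\[
F(Q,h)\ge\int_0^S\Fid\big(\Phi',\,\xi''(\Phi)\odot\Phi'-L'\big)\,ds+\frac12\Big(\log|Q-A|+\Xi_A(Q-A)\Big).
\]
\end{theo}

For $n=1$ and $h=0$, the integral is the energy $\int\sqrt{\xi''}$ of Subag's algorithm \cite{Sub1}, and the last term is a TAP correction as in \cite{Sub2}. For diagonal paths, integrals of this form and their Euler--Lagrange equations appear in the work of Huang and Sellke on multi-species models \cite{HS}. These works suggested the form of the bound. Our proof uses only \eqref{eq:Cr}.

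\subsection{Outline of the Paper}

In Section~\ref{sec:lower} we prove Theorem~\ref{thm:lower} by moving the initial point $Q_0$ along $\Phi$. It follows that suitable solutions of a differential equation are global minimizers.

In Section~\ref{sec:arcs} we construct these solutions for \eqref{eq:model}. Near $\Phi=0$ the equation is almost scale invariant, and it reduces to a planar flow whose time is the logarithm of the overlap. This flow has a stable node with eigenvalues $-\omega$ and $\omega-5$. A path whose increments are degenerate up to a small overlap $\sigma$ spends a time close to $\log(1/\sigma)$ near the node. It changes the constraint by an amount of order $\sigma^\omega$, and adds a term of order $\sigma^{5-\omega}$ to the derivative of the free energy. This gives $\alpha=5/\omega$.

In Section~\ref{sec:order} we prove these estimates and show that the amplitude of the singular term vanishes only exceptionally. The standard facts that we use are stated in Appendix~\ref{app}.

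It is convenient to define $F(Q,h)$ by Theorem~\ref{thm:Ko} for all $Q>0$. Conjugating all matrices by $\operatorname{diag}(Q_{jj}^{-1/2})$ restores the unit diagonal. It replaces $\beta_p(j)$ by $Q_{jj}^{p/2}\beta_p(j)$ and $h(j)$ by $Q_{jj}^{1/2}h(j)$, and subtracts $\frac12\sum_j\log Q_{jj}$ from both functionals.

\section{The Lower Bound of the Crisanti--Sommers Functional}\label{sec:lower}

\subsection{Moving the Initial Point}

Fix $r$ and $(x_k)$ as in \eqref{eq:seq}, and write $w_k=x_k-x_{k-1}$. For $0\le A<Q$ and $L\ge0$, let $\sC_r^{A,L}$ be the functional \eqref{eq:Cr} with $Q_0=A$ and with $hh^\T$ replaced by $L-\xi'(A)$. Let $\sV(A,L)$ be its infimum over $A\le Q_1\le\dots\le Q_{r-1}<Q$.

\begin{lem}\label{lem:exist}
The infimum is attained, and $\sV$ is continuous.
\end{lem}

\begin{proof}
Since $Q-Q_1\le D_1/x_1$, the first line of \eqref{eq:Cr} is at least
\[
\frac1{x_1}\log|D_1|+\langle Q-A,D_1^{-1}\rangle-\frac n{x_1}-\sum_{k=2}^{r-1}\Big(\frac1{x_{k-1}}-\frac1{x_k}\Big)\log|D_k|.
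\]
The sum of the first two terms is bounded below and tends to $+\infty$ as $|D_1|\to0$. Also $D_k\le Q$. Hence the functional tends to $+\infty$ as $|D_{r-1}|\to0$, locally uniformly in $(A,L)$. This gives attainment and lower semicontinuity. Translating a minimizer together with $A$ gives upper semicontinuity.
\end{proof}

\subsection{Critical Point Equations}

A minimizer may have degenerate increments, which is why a barrier is introduced in \cite{Ko}. The next lemma shows that the critical point equations hold exactly even then.

\begin{lem}\label{lem:crit}
At a minimizer, the gradient of $\sC_r^{A,L}$ in $(Q_1,\dots,Q_{r-1})$ vanishes.
\end{lem}

\begin{proof}
Let $\Delta_k=Q_{k+1}-Q_k$, and note that $D_0=D_1$. Differentiation, as in \cite[Appendix B.2]{Ko}, shows that the gradient of $2\sC_r^{A,L}$ in $Q_k$ is $w_kR_k$, where
\[
R_k=G_k-P_k,\qquad G_k=\sum_{j=0}^{k-1}D_j^{-1}\Delta_jD_{j+1}^{-1},\qquad P_k=L+\xi'(Q_k)-\xi'(A).
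\]
Set $G_0=P_0=R_0=0$, so that $P_k\ge P_{k-1}$ for all $k\ge1$. Let $T_k=\sum_{j=k}^{r-1}w_jR_j$, with $T_r=0$. This is the gradient with respect to $\Delta_{k-1}$. Minimality over $\Delta_{k-1}\ge0$ gives $T_k\ge0$ and $\langle T_k,\Delta_{k-1}\rangle=0$. Therefore $T_k\Delta_{k-1}=0$ and $T_kD_{k-1}=T_kD_k$.

Put $U_k=D_kT_kD_k\ge0$ for $k<r$, and $U_r=0$. The last two identities imply
\[
U_k-U_{k+1}=w_kD_kR_kD_k,\qquad\langle U_k,G_k-G_{k-1}\rangle=\tr(T_k\Delta_{k-1})=0.
\]
Summation by parts now gives
\[
\sum_{k=1}^{r-1}w_k\tr\big((D_kR_k)^2\big)=\sum_{k=1}^{r-1}\langle U_k,R_k-R_{k-1}\rangle=-\sum_{k=1}^{r-1}\langle U_k,P_k-P_{k-1}\rangle\le0.
\]
Since $D_k>0$, every $R_k$ is zero.
\end{proof}

\subsection{The Value at a Terminal Matrix}

\begin{lem}\label{lem:terminal}
If $A$ is terminal, then $2\sV(A,0)\ge\log|Q-A|+\Xi_A(Q-A)$.
\end{lem}

\begin{proof}
Let $\Phi$ interpolate linearly between the points $\Phi(k)=Q_k$, $0\le k\le r-1$, and let $x=x_k$ on $[k,k+1)$. Put $E=Q-\Phi$ and $D(s)=E(s)-\int_s^{r-1}(1-x)\Phi'$. Then $D(k)=D_k$, and the first line of \eqref{eq:Cr} equals
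\[
\log|D_{r-1}|+\int\langle D^{-1},\Phi'\rangle=\log|Q-A|+\int\langle D^{-1}-E^{-1},\Phi'\rangle.
\]
Convexity of the inverse gives $D^{-1}-E^{-1}\ge E^{-1}(E-D)E^{-1}$. So the last integral is at least
\[
\int\langle E-D,(E^{-1})'\rangle=\int(1-x)\langle\Phi',E^{-1}-E(0)^{-1}\rangle=\sum_{k=1}^{r-1}w_k\,g_{Q-A}(Q_k-A).
\]
The remaining terms of $2\sC_r^{A,0}$ add up to $\Xi_A(Q-A)-\sum_kw_k\Xi_A(Q_k-A)$. Now apply \eqref{eq:terminal}.
\end{proof}

\subsection{Summary of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v(s)=\sV(\Phi(s),L(s))$, and take a minimizer $(Q_k)$ at time $s$. For $s'>s$ close to $s$, the matrices $Q_k+\Phi(s')-\Phi(s)$, $1\le k\le r-1$, are admissible at time $s'$. By Lemma~\ref{lem:crit}, this translation has no first order effect. Only the explicit dependence on $(A,L)$ remains, so the upper right Dini derivative of $v$ is at most
\[
-\frac12\langle\Phi',D_1^{-1}\rangle-\frac12\langle\xi''(\Phi)\odot\Phi'-L',D_1\rangle\le-\Fid\big(\Phi',\xi''(\Phi)\odot\Phi'-L'\big).
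\]
The inequality is Proposition~\ref{prop:fid}. Since $v$ is continuous, $v(0)\ge v(S)+\int\Fid$. Bound $v(S)$ by Lemma~\ref{lem:terminal}, and take the infimum over $r$ and $(x_k)$.
\end{proof}

\subsection{The Case of Equality}

An \emph{arc} is a triple $(\Phi,D,x)$ on an interval $[0,S]$, with $\Phi$ and $D$ continuous and piecewise $C^1$, such that $\Phi(0)=0$, $D>0$, and
\begin{equation}\label{eq:arc}
\Phi'=D\big(\xi''(\Phi)\odot\Phi'\big)D,\qquad D'=-x\Phi'.
\end{equation}
Its \emph{constraint} and \emph{multiplier} are
\[
Q=\Phi(S)+D(S),\qquad\Lambda=D(S)^{-1}+\xi'(Q)-\xi'(\Phi(S)).
\]
The arc is \emph{admissible} if $\Phi'\ge0$, $x$ is non-decreasing with values in $[0,1]$, and $\Phi(S)$ is terminal for $Q$.

\begin{lem}\label{lem:verify}
For an admissible arc, $(x,\Phi)$ minimizes $\sC$ at $h=0$. Moreover:

\noindent\textup{(a)} For $Q'$ near $Q$, we have $F(Q',0)\le F(Q,0)+\frac12\langle\Lambda,Q'-Q\rangle+C\|Q'-Q\|^2$. This is uniform over arcs with $Q$ and $D^{-1}$ in fixed compact sets.

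\noindent\textup{(b)} Let the unit vector $f$ be an eigenvector of every $\Phi(s)$ and $D(s)$. Suppose that $t=f^\T\Phi f$ vanishes on $[0,\sigma]$ and has $t'>0$ on $(\sigma,S]$, where $0\le\sigma<S$. Then
\[
F(Q,uf)=F(Q,0)+\tfrac12u^2f^\T D(0)f+o(u^2).
\]
\end{lem}

\begin{proof}
Let $A=\Phi(S)$, and note that $\hat\Phi=D$. Integration by parts and \eqref{eq:arc} give
\[
\int x\langle\xi'(\Phi),\Phi'\rangle=-\langle\xi'(A),Q-A\rangle+\int\langle D^{-1},\Phi'\rangle.
\]
Also $\langle D^{-1},\Phi'\rangle=\Fid(\Phi',\xi''(\Phi)\odot\Phi')$ by Proposition~\ref{prop:fid}. So for $h=0$, \eqref{eq:C} equals the lower bound of Theorem~\ref{thm:lower}.

For (a), use the same pair $(x,\Phi)$ with the constraint $Q'$. The gradient of \eqref{eq:C} in $Q$ is $\Lambda$, because $\int D^{-1}\Phi'D^{-1}=\xi'(A)$.

The same pair gives the upper bound in (b). For the lower bound, let $y=f^\T Df$. Take $L'=-u^2\pi ff^\T$, where $\pi$ is a smooth probability density supported in a short compact interval to the right of $\sigma$. The contribution of the direction $f$ to $\Fid$ becomes
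\[
\sqrt{t'(t'/y^2+u^2\pi)}=t'/y+\tfrac12u^2\pi y+O(u^4),
\]
and the orthogonal block is unchanged. As the support of $\pi$ shrinks to $\sigma$, $\int\pi y\to y(\sigma)=y(0)$.
\end{proof}

\section{Construction of the Minimizers}\label{sec:arcs}

From now on $n=3$, $Q$ has arbitrary diagonal, and
\[
\xi(A)=\tfrac12A^{\circ2}+\tfrac1{12}A^{\circ4}.
\]
After rescaling, this is \eqref{eq:model} with $\lambda_j=Q_{jj}$. We construct arcs that are invariant under exchanging the first two copies. Lemma~\ref{lem:verify} compares them with all paths, whether invariant or not.

\subsection{Coordinates Near the Origin}

In the basis $(1,1,0)/\sqrt2$, $(0,0,1)$, $f$, write $\Phi=\phi\oplus t$ and $D=\psi\oplus y$, with $2\times2$ blocks $\phi$ and $\psi$. Use $s=\phi_{11}$ as the parameter, and let $v=\phi'$, so that $v_{11}=1$. When $t'>0$, the first equation in \eqref{eq:arc} reads
\begin{equation}\label{eq:blocks}
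v=\psi(M\odot v)\psi,\qquad y^{-2}=1+\tfrac14\big(s^2+t^2+2st/t'\big),
\end{equation}
where
\begin{equation}\label{eq:M}
M=\begin{pmatrix}1&1\\1&1\end{pmatrix}+\begin{pmatrix}1/4&1/2\\1/2&1\end{pmatrix}\odot\phi^{\circ2}+\frac{t^2+2stt'}4\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\end{equation}
On an interval where $t=0$, the equation for $y$ in \eqref{eq:blocks} is absent and $y$ is constant.

We describe $\psi$ by its spectral decomposition,
\[
\psi=(1-\eta)ee^\T+\kappa\nu\nu^\T,\qquad e=(\sqrt m,-\sqrt{1-m}),\quad\nu=(\sqrt{1-m},\sqrt m).
\]
Here $\eta$ is small and $\varpi=(m,\kappa)\in(0,1)^2$. All three depend on $s$. We also regard $e$ and $\nu$ as vectors in $\R^3$. Define
\[
\tau=\frac{mt}s,\qquad\rho=mt',\qquad Z=\Phi-D\xi'(\Phi)D,\qquad Y=s^{-5}Z\nu\in\R^2,
\]
and set
\[
a=\Big(m+\frac{2(1-m)^2}m\Big)^2,\qquad b=\frac1{m^2},\qquad
N(\tau,\rho)=\frac2\rho-a-\rho^2+\tau\Big(b+\frac1{\rho^2}-2\rho\Big).
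\]
In the next lemma, $(\tau,\rho,Y,\varpi)$ ranges over a compact set with $\rho>0$, and $s$ is small. The symbol $O(s^k)$ denotes $s^k$ times an analytic function of all the variables.

\begin{lem}\label{lem:coord}
The matrices $\Phi$, $D$ and $v$ are analytic functions of $(s,\tau,\rho,Y,\varpi)$, with
\begin{gather}
\phi=\frac smee^\T+s^3\phi_3(\tau,\varpi)+O(s^5),\qquad v=\frac1mee^\T+O(s^2),\label{eq:phi}\\
\eta=\frac{s^2}8\big(a+\tau^2+2\tau\rho\big)+O(s^4),\qquad1-y=\frac{s^2}8\Big(1+b\tau^2+\frac{2\tau}\rho\Big)+O(s^4),\label{eq:eta}
\end{gather}
for an analytic $\phi_3$. With a dot denoting $s\,d/ds$, equation \eqref{eq:arc} is equivalent to a system
\begin{equation}\label{eq:system}
\begin{gathered}
\dot s=s,\qquad\dot\varpi=O(s^4),\qquad\dot Y=-5Y+Y_1(\tau,\rho,\varpi)+O(s),\\
\dot\tau=\rho-\tau+O(s),\qquad\tau\dot\rho=\frac{\rho^3}{1+\rho^3}N(\tau,\rho)+O(s),
\end{gathered}
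\end{equation}
with $Y_1$ analytic, together with
\begin{equation}\label{eq:x}
x=\frac{ms}4\big(a+2\tau\rho+\rho^2+\tau\dot\rho+O(s)\big).
\end{equation}
\end{lem}

\begin{proof}
We solve $Z\nu=z$ and $v=\psi(M\odot v)\psi$ for $(\phi,\eta,v)$, subject to $\phi_{11}=s$ and $v_{11}=1$. The data are $(s,t,stt',z)$ and $\varpi$. When the first four vanish, $(0,0,ee^\T/m)$ is a solution. The linearized equations there are given by the maps
\[
\dd\phi\mapsto(I-\kappa\psi)\,\dd\phi\,\nu,\qquad(\dd\eta,\dd v)\mapsto\frac2m\,\dd\eta\,ee^\T+\dd v-\psi\,\dd v\,\psi.
\]
The first has kernel $\R ee^\T$, and so does the self-adjoint map $X\mapsto X-\psi X\psi$. Both maps above are therefore bijective once we impose $\dd\phi_{11}=\dd v_{11}=0$. The implicit function theorem gives an analytic solution, which depends on $\rho$ only through $\tau\rho$.

Since $M_{ij}=1+O(s^2)$, we have $\eta=O(s^2)$ and the stated expansion of $v$. The identity $(I-\kappa D)\Phi\nu=s^5Y+\frac\kappa3D\Phi^{\circ3}\nu$ then gives that of $\phi$. Pairing the equation for $v$ with $ee^\T$ yields $2\eta=\sum_{i,j}e_i^2e_j^2(M_{ij}-1)+O(s^4)$. This and \eqref{eq:blocks} give \eqref{eq:eta}. Note that $y$ depends on $\rho$ only through $\tau/\rho$.

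It remains to impose $\psi'=-xv$, $y'=-xt'$ and $\phi'=v$. Write $x=msU/4$. The first equation is equivalent to $\eta'=x\,e^\T ve$ and an equation $\dot\varpi=O(s^4)U$, since $v\nu=O(s^2)$. Given the first two equations, the third is equivalent to
\[
(Z\nu)'=x\big(V\xi'(\Phi)D+D\xi'(\Phi)V\big)\nu+Z\nu',\qquad V=v\oplus t'.
\]
Indeed, the two sides differ by $(W-\psi(M\odot W)\psi)\nu$ with $W=\phi'-v$, and this expression is injective on $\{W_{11}=0\}$. Since $\xi'(\Phi)\nu$ and $Z$ are $O(s^3)$, the right side is $O(s^4)U$, and its leading term does not involve $Y$. Next, $\dot\tau=\rho-\tau+\tau\dot m/m$. Differentiating \eqref{eq:eta}, the equations for $\eta'$ and $y'$ become
\[
U=a+2\tau\rho+\rho^2+\tau\dot\rho,\qquad U=b\tau+\frac2\rho+\frac\tau{\rho^2}-\frac{\tau\dot\rho}{\rho^3},
\]
up to errors $O(s)+O(s)U+O(s)\tau\dot\rho$. This is a nondegenerate linear system for $(U,\tau\dot\rho)$. Solving it gives \eqref{eq:system} and \eqref{eq:x}.
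\end{proof}

We also need a \emph{mirror chart}, which covers $\tau=\infty$. It uses $t$ as the parameter and the variables $\tilde\tau=1/\tau$, $\tilde\rho=1/\rho$, $\tilde Y=t^{-5}Z\nu$. Then \eqref{eq:eta} becomes
\[
1-y=\frac{m^2t^2}8\big(b+\tilde\tau^2+2\tilde\tau\tilde\rho\big)+O(t^4),\qquad\eta=\frac{m^2t^2}8\Big(1+a\tilde\tau^2+\frac{2\tilde\tau}{\tilde\rho}\Big)+O(t^4).
\]
The same proof gives \eqref{eq:system} and \eqref{eq:x} in the new variables, with $t$ in place of $s$, with $a$ and $b$ exchanged, and with prefactor $m^2t/4$ in \eqref{eq:x}.

\subsection{Reduction to a Planar System}

At $s=0$ the pair $(\tau,\rho)$ solves
\begin{equation}\label{eq:planar}
\dot\tau=\rho-\tau,\qquad\tau\dot\rho=\frac{\rho^3}{1+\rho^3}N(\tau,\rho).
\end{equation}
The function $N$ is strictly decreasing in $\rho$. Let $\rho_*$ be the positive zero of $N(0,\cdot)$. After multiplying the vector field by $\tau$, the point $(0,\rho_*)$ is a saddle. Let $\Sigma^+$ be the branch of its unstable curve in $\tau>0$. Let $\Sigma^-$ be the corresponding curve in the mirror chart.

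\begin{lem}\label{lem:planar}
For $1/3<m<1$, the system \eqref{eq:planar} has a unique positive equilibrium $(\tau_0,\tau_0)$. Its eigenvalues are $-\omega$ and $\omega-5$, where $\omega(m)\in(0,1)$ is analytic, $\omega(1/3^+)=0$ and $\omega(1^-)=1$. The curve $\Sigma^+$ converges to it within $\{\tau,\rho<\tau_0\}$, and $\Sigma^-$ converges to it within $\{\tau,\rho>\tau_0\}$.
\end{lem}

\begin{proof}
The equilibria are given by the roots of $\mathsf p(\tau)=\tau N(\tau,\tau)=3-a\tau+b\tau^2-3\tau^3$. We have
\[
m^2(b-3\sqrt a)=(1-3m)(1-3m+3m^2)<0.
\]
So $b^2<9a$ and $\mathsf p'<0$, and there is exactly one root $\tau_0>0$. At the equilibrium, $N_\rho=-4(1+\tau_0^3)/\tau_0^2$. The Jacobian is therefore
\[
\begin{pmatrix}-1&1\\ \iota&-4\end{pmatrix},\qquad\iota=\frac{\tau_0^2N_\tau}{1+\tau_0^3}=4+\frac{\tau_0\,\mathsf p'(\tau_0)}{1+\tau_0^3}<4.
\]
Using $\mathsf p(\tau_0)=0$, the Cauchy--Schwarz inequality, and $\sqrt{ab}=1+2(1-m)^2/m^2>1$, we get
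\[
(a+3\tau_0^2)\,\tau_0^2N_\tau=(a+\tau_0^2)(b\tau_0^2+1)-4\tau_0^2\ge\big((\sqrt{ab}+1)^2-4\big)\tau_0^2>0.
\]
Thus $0<\iota<4$, and the eigenvalues are as stated, with
\begin{equation}\label{eq:omega}
\omega(5-\omega)=-\frac{\tau_0\,\mathsf p'(\tau_0)}{1+\tau_0^3},\qquad0<\omega<1.
\end{equation}
At $m=1/3$ we have $\mathsf p=3(1-\tau)^3$. At $m=1$ we have $a=b=\tau_0=1$. This gives the two limits.

The derivative $N_\tau$ depends only on $\rho$ and is decreasing, so it is positive for $\rho\le\tau_0$. In particular $N(\tau,\tau_0)<0$ for $\tau<\tau_0$, and $\rho_*<\tau_0$. The unstable direction at the saddle has positive slope, so $\Sigma^+$ enters the region
\[
\{0<\tau<\rho<\tau_0,\ N>0\}.
\]
On the boundary $\rho=\tau<\tau_0$ we have $\dot\rho>0=\dot\tau$. On the boundary $N=0$, $\rho>\tau$, we have $\dot N=N_\tau\dot\tau>0$. So the region is forward invariant. Both coordinates increase in it, and they converge to the equilibrium. Exchanging $a$ and $b$ replaces $\mathsf p(\tau)$ by $-\tau^3\mathsf p(1/\tau)$ and preserves $ab$, so the same argument applies to $\Sigma^-$.
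\end{proof}

\subsection{Three Families of Arcs}

Fix a non-integer $\alpha>5$. Choose $m_0$ with $\omega(m_0)=5/\alpha$, and let $\varpi_0=(m_0,1/2)$. Except in Section~\ref{sec:stokes}, $\omega$ and $\tau_0$ now denote the values at $m_0$. Write $X=(\tau,\rho,Y)$. For $\varpi$ near $\varpi_0$, the system \eqref{eq:system} has an equilibrium at $s=0$, $X=X_0(\varpi)$. Its eigenvalues in the $X$ directions are $-\omega(m)$, $\omega(m)-5$, $-5$ and $-5$. Each arc below starts from a value $\varpi_\ini=(m_\ini,\kappa_\ini)$ near $\varpi_0$.

\medskip
\noindent\emph{Critical arcs.} These are the unstable curves of the equilibria. By Proposition~\ref{prop:unstable}, they fill a smooth invariant graph $X=X^u(s,\varpi)$. They have $y(0)=1$.

\medskip
\noindent\emph{Arcs of type $+$.} Let $\sigma>0$ be small. On $0\le s\le\sigma$ take $t=0$ and
\begin{equation}\label{eq:y0}
y=(1+\sigma^2/4)^{-1/2}.
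\end{equation}
The proof of Lemma~\ref{lem:coord}, with $\tau=0$ and without the equation for $y$, gives $x=\frac{ms}4(a+O(s))$ and a system $\dot s=s$, $\dot\varpi=O(s^4)$, $\dot Y=-5Y+Y_2(\varpi)+O(s)$. We follow its unstable curve up to $s=\sigma$, which we call the \emph{junction}.

To continue, multiply the vector field \eqref{eq:system} by $\tau$. Given the values of $(s,\varpi,Y)$ at the junction, the resulting analytic field has an equilibrium at $\tau=0$, $\rho=\rho_*+O(\sigma)$. One eigenvalue is positive, one is negative, and the others vanish. The unstable curve is transverse to $\tau=0$, and $ds/d\tau>0$ on it. We follow its branch in $\tau>0$. The matrices $\phi$ and $\psi$ are continuous at the junction because they depend on $\rho$ only through $\tau\rho$. The function $y$ is continuous by \eqref{eq:y0}.

\medskip
\noindent\emph{Arcs of type $-$.} On $0\le t\le\sigma$ take
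\[
\phi=0,\qquad\psi\text{ constant},\qquad y=(1+t^2/4)^{-1/2},\qquad x=\tfrac t4(1+t^2/4)^{-3/2}.
\]
This solves \eqref{eq:arc}, and $y(0)=1$. The constant $\psi$ is the one given by the mirror chart at $t=\sigma$, $\tilde\tau=0$, $\tilde Y=0$, $\varpi=\varpi_\ini$. From this junction we continue in the mirror chart exactly as for type $+$.

\medskip
The arcs of type $\pm$ depend continuously on $(\sigma,\varpi_\ini)$. By Proposition~\ref{prop:unstable}, as $(\sigma,\varpi_\ini)\to(0,\varpi_0)$,
\begin{equation}\label{eq:inner}
X(\sigma e^\ell)\to\bar X^\pm(\ell)\qquad\text{locally uniformly in }\ell\ge0.
\end{equation}
Here $X$ is viewed as a function of $s$, and $\bar X^\pm$ is an orbit of \eqref{eq:system} in $\{s=0\}$ lying over $\Sigma^\pm$. By Lemma~\ref{lem:planar}, it converges to $X_0(\varpi_0)$. The graph $X^u$ attracts exponentially near this point. Hence there is $s_0>0$ such that, for $(\sigma,\varpi_\ini)$ close to $(0,\varpi_0)$, the arcs continue up to $s=s_0$ and
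\begin{equation}\label{eq:apriori}
|X-X^u(s,\varpi)|\le C(\sigma/s)^{\omega/2}\qquad\text{for }\sigma\le s\le s_0.
\end{equation}

\subsection{Admissibility}

\begin{lem}\label{lem:admissible}
If $s_0$ is small enough, each of these arcs is admissible when it is stopped at any $0<s\le s_0$ past its junction, if it has one.
\end{lem}

\begin{proof}
\emph{Monotonicity of $\Phi$.} The map $W\mapsto\psi(M\odot W)\psi$ is close to a map with eigenvalues $1,\kappa,\kappa^2$. So $v$ is the eigenvector of its simple dominant eigenvalue, and this normalized eigenvector is a Lipschitz function of $M$. If $M\ge0$, the map preserves the positive semidefinite cone, and iterating it on $I$ shows that the eigenvector lies in the cone. By \eqref{eq:M}, replacing $\phi$ by the nearest positive semidefinite matrix makes $M\ge0$. The distance from $\phi'$ to the cone is thus at most a constant times the distance from $\phi$ to the cone. Gronwall's inequality gives $\phi\ge0$ and $v\ge0$.

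Where $s,t>0$, we have $M>0$. Since $v$ has positive diagonal, $M\odot v>0$, and therefore $V=\Phi'>0$.

Let $K=D^{-1}$ and $\cL W=KWK-\xi''(\Phi)\odot W$, acting on all symmetric $3\times3$ matrices. Then $\cL V=0$. The map $W\mapsto D(\xi''(\Phi)\odot W)D$ preserves the cone and fixes $V$, so its spectral radius is $1$ when $V>0$. It is self-adjoint for the inner product $\langle W,KW'K\rangle$. Consequently,
\begin{equation}\label{eq:replicon}
\langle W,\cL W\rangle\ge0\quad\text{for all }W,\text{ wherever }s,t>0.
\end{equation}

\emph{Monotonicity of $x$.} We have $x(0)=0$, and $x$ is small. Before the junction, $x$ increases by the formulas above. At the junction it is multiplied by $1+\rho_*^2/a+O(\sigma)>1$, by \eqref{eq:x}, and similarly in the mirror chart. Where $s,t>0$, consider the symmetric trilinear form
\[
\mathcal B(W_1,W_2,W_3)=2x\tr(KW_1KW_2KW_3)-2\Sum(\Phi\odot W_1\odot W_2\odot W_3).
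\]
Since $K'=xKVK$, differentiating $\cL V=0$ gives $\mathcal B(V,V,W)=-\langle\cL V',W\rangle$. In particular $\mathcal B(V,V,V)=0$. Differentiating this identity gives
\[
2x'\tr\big((KV)^3\big)=2\Sum V^{\circ4}-6x^2\tr\big((KV)^4\big)+3\langle V',\cL V'\rangle.
\]
The matrices $K$ and $V$ are bounded, $V$ is bounded away from $0$, and $x$ is small. By \eqref{eq:replicon}, $x'>0$.

\emph{The terminal condition.} At the endpoint, $K\ge I$ and $A=\Phi$ has entries in $[-1,1]$. For $W\ge0$ and $k\ge2$,
\[
\sum_{i,j}|W_{ij}|^k\le\sum_i\big((W^2)_{ii}\big)^{k/2}\le\tr(W^k)\le\tr\big((KW)^k\big).
\]
Together with \eqref{eq:replicon}, this shows that for $0\le W<D$,
\begin{align*}
\Xi_A(W)&=\tfrac12\langle W,\xi''(A)\odot W\rangle+\tfrac13\Sum(A\odot W^{\circ3})+\tfrac1{12}\Sum W^{\circ4}\\
&\le\sum_{k\ge2}\frac1k\tr\big((KW)^k\big)=g_D(W).\qedhere
\end{align*}
\end{proof}

\section{The Order of the Transition}\label{sec:order}

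\subsection{The Singularity of the Planar System}\label{sec:stokes}

Call $m$ \emph{non-resonant} if $5/\omega(m)$ is not an integer. The node of \eqref{eq:planar} is then analytically linearizable by Proposition~\ref{prop:PD}. We call the axis with eigenvalue $-\omega$ the \emph{slow curve}. It is an analytic graph over $\tau$.

\begin{lem}\label{lem:stokes}
Let $\mathscr M$ be the set of non-resonant $m\in(1/3,1)$ for which both $\Sigma^+$ and $\Sigma^-$ lie on the slow curve near the node. Then $\mathscr M$ has no accumulation point in $(1/3,1]$.
\end{lem}

\begin{proof}
The system \eqref{eq:planar} is analytic in $m$ also at $m=1$. There $N(\tau,1)=0$ for all $\tau$, so both curves $\Sigma^\pm$ lie on $\rho=1$. Near any $m_1\in(1/3,1]$, use the coordinates $(p,q)$ of Proposition~\ref{prop:PD}. For small $p_0$, the two curves cross the lines $p=\pm p_0$ at heights $q_\pm(m)$ that are analytic in $m$. A non-resonant $m$ near $m_1$ belongs to $\mathscr M$ exactly when
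\[
\big(5-(j+1)\omega(m)\big)\,q_\pm(m)=c(m)(\pm p_0)^j\qquad\text{for both signs}.
\]
These equations are analytic. If $\mathscr M$ accumulates anywhere in $(1/3,1]$, it therefore contains every non-resonant $m$, by connectedness. Suppose this is so, and take $m_1=1$. Both curves then lie on $q=q_+(m)(p/p_0)^j$. Hence they lie on one graph $\rho=R(\tau,m)$, with $R$ jointly analytic near $(1,1)$.

We contradict this by perturbing from $m=1$. Let $\gamma(m)=N_\tau(\rho_*)$. We saw that $\gamma(m)>0$ for $m<1$, and $\gamma(1)=0$. If $N$ is replaced by $N-\gamma\tau$, both unstable curves become the line $\rho=\rho_*$. Unstable curves depend analytically on parameters, and this applies in both charts. So as $m\uparrow1$, the quotient $(\rho-\rho_*)/\gamma$ along $\Sigma^+$ and $\Sigma^-$ converges, locally uniformly on $[0,1)$ and on $(1,\infty]$ respectively. The limit $r(\tau)$ is bounded near $0$ and near $\infty$. At $m=1$ we have $N_\rho(\tau,1)=-4(1+\tau)$, so $r$ solves
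\[
\tau(1-\tau)\,r'=\frac\tau2-2(1+\tau)\,r.
\]
The general solution is
\[
r=\frac{\tau(4-\tau)}{24}+C\,\frac{(1-\tau)^4}{\tau^2}.
\]
Boundedness forces $C=0$ for $\tau<1$ and $C=1/24$ for $\tau>1$. So $r$ is not analytic at $\tau=1$.

On the other hand, $(R(\tau,m)-\rho_*(m))/\gamma(m)$ is meromorphic in $m$, with Laurent coefficients analytic in $\tau$ near $1$. The polar coefficients vanish for $\tau\ne1$, and the constant coefficient is $r$. This is a contradiction.
\end{proof}

We define $\mathscr E=\{5/\omega(m):m\in\mathscr M\}$. Since $\omega(1/3^+)=0$, it has finitely many points in each bounded interval.

\subsection{Passing the Equilibrium}

We first separate the smooth part of the arcs from the singular part. Let $u=X-X^u(s,\varpi)=(\theta,u_*)$, where $\theta$ is the $\tau$ component. Let $\hat\varpi=\varpi+O(s^4)$ be the initial value of the critical arc through $(s,\varpi)$. In the coordinates $(s,\hat\varpi,u)$, the system has the form
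\[
\dot{\hat\varpi}=O(s^4|u|),\qquad\dot\theta=G(s,\hat\varpi,u),\qquad\dot u_*=H(s,\hat\varpi,u),
\]
where $G$ and $H$ are smooth and vanish at $u=0$. Put $d=\lfloor\alpha\rfloor-1$. For $m$ near $m_0$,
\begin{equation}\label{eq:gap}
d\,\omega(m)<5-\omega(m)<(d+1)\,\omega(m).
\end{equation}

We look for a graph $u_*=\sum_{j=1}^dw_j(s,\hat\varpi)\theta^j$ that is invariant up to $O(\theta^{d+1})$. Let the subscripts $\theta$ and $*$ denote partial derivatives at $u=0$. Comparing powers of $\theta$ gives
\begin{align*}
s\,\partial_sw_1&=H_\theta+H_*w_1-w_1(G_\theta+G_*w_1),\\
s\,\partial_sw_j&=\big(H_*-w_1G_*-j(G_\theta+G_*w_1)\big)w_j+h_j\qquad(2\le j\le d),
\end{align*}
where $h_j$ is determined by $w_1,\dots,w_{j-1}$. At $s=0$, let $(1,w_1)$ be the eigenvector with eigenvalue $-\omega(m)$. Then $G_\theta+G_*w_1=-\omega(m)$, and in the coordinates $(\rho,Y)$,
\[
\mathsf B:=H_*-w_1G_*=\begin{pmatrix}\omega(m)-5&0\\ *&-5I\end{pmatrix}.
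\]
The $j$th equation has linearization $\mathsf B+j\omega(m)$ at $s=0$, whose eigenvalues are negative by \eqref{eq:gap}. Proposition~\ref{prop:unstable} provides smooth solutions $w_1,\dots,w_d$ in turn. After decreasing $s_0$, the variable $\zeta=u_*-\sum_jw_j\theta^j$ is defined, and
\begin{equation}\label{eq:normal}
\dot\theta=\big(-\omega(m)+O(s+|u|)\big)\theta+O(|\zeta|),\qquad\dot\zeta=\big(\mathsf B+O(s+|u|)\big)\zeta+O(|\theta|^{d+1}).
\end{equation}
At $\varpi_0$, let $\zeta_0$ be the eigenvector of $\mathsf B$ with eigenvalue $\omega-5$ and $\rho$ component $1$. Write $\omega_\ini=\omega(m_\ini)$.

\begin{lem}\label{lem:passage}
There are constants $k_\pm>0$ and $c_\pm\in\R$, and functions $\theta^*(s)=1+O(s)$ and $\zeta^*(s)=\zeta_0+O(s)$, with the following property. Along the arcs of type $\pm$, as $(\sigma,\varpi_\ini)\to(0,\varpi_0)$,
\[
(s/\sigma)^{\omega_\ini}\theta\to\mp k_\pm\theta^*(s),\qquad(s/\sigma)^{5-\omega_\ini}\zeta\to c_\pm\zeta^*(s),\qquad\hat\varpi=\varpi_\ini+O(\sigma^{\omega_\ini}),
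\]
locally uniformly in $s\in(0,s_0]$. If $m_0\notin\mathscr M$, then $(c_+,c_-)\ne(0,0)$.
\end{lem}

\begin{proof}
Use the time $\ell=\log(s/\sigma)$. Since $\varpi=\varpi_\ini+O(s^4)$, we may freeze $\omega(m)$ and $\mathsf B$ at $\varpi_\ini$ in \eqref{eq:normal}. By \eqref{eq:apriori}, $\int(s+|u|)\,d\ell$ is bounded uniformly. Gronwall's inequality improves \eqref{eq:apriori} to $|u|\le Ce^{-\omega_\ini\ell}$. Integrating $\dot{\hat\varpi}=O(s^4|u|)$ gives the claim about $\hat\varpi$.

Let $W=(e^{\omega_\ini\ell}\theta,\,e^{(5-\omega_\ini)\ell}\zeta)$. By \eqref{eq:gap} and \eqref{eq:normal}, for some $c>0$,
\begin{equation}\label{eq:W}
\dot W=\big(\mathsf N+O(s+e^{-c\ell})\big)W,\qquad\mathsf N=0\oplus(\mathsf B+5-\omega_\ini).
\end{equation}
The semigroup $e^{\ell\mathsf N}$ is bounded and converges to a projection onto $\ker\mathsf N$. So $W$ is uniformly bounded. On the orbit $\bar X^\pm$, where $s=0$, it converges as $\ell\to\infty$ to a vector $W^\pm=(\mp k_\pm,c_\pm\zeta_0)\in\ker\mathsf N$.

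Fix a large $R$. By \eqref{eq:inner}, $W$ is close to $W^\pm$ at $s=R\sigma$. On $R\sigma\le s\le1/R$, the error in \eqref{eq:W} has integral $O(R^{-1}+R^{-c})$, so $W$ stays close to $W^\pm$. On $1/R\le s\le s_0$, equation \eqref{eq:W} converges to a linear equation with coefficient $\mathsf N+O(s)$, in which the two components are decoupled. Let $\theta^*$ and $\zeta^*$ be its solutions with limits $1$ and $\zeta_0$ as $s\to0$. They exist by variation of constants from $s=0$. Letting $R\to\infty$ proves the convergence.

It remains to identify the constants, using the linearizing coordinates of \eqref{eq:planar}. The fast eigenvector is $(1,\omega-4)$, and its components have opposite signs. By Lemma~\ref{lem:planar}, neither of $\Sigma^\pm$ lies on the fast axis, and so $k_\pm>0$. At $s=0$, the $\rho$ component of $\zeta$ is $\rho$ minus the Taylor polynomial of degree $d$ of the slow curve. By \eqref{eq:gap}, the Taylor remainder is $o(e^{-(5-\omega)\ell})$. Hence $c_\pm=0$ if and only if $\Sigma^\pm$ lies on the slow curve.
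\end{proof}

\subsection{Matching the Constraint}

Fix a small $\eps<s_0/2$. Stop the critical arc with initial value $\varpi_0$ at $s=\eps$, and let $Q_0$ be its constraint. Put $Q_\delta=Q_0+\delta B$. Near the endpoint of this arc, $Q=\Phi+D$ and $\Lambda$ are smooth functions of $(s,\hat\varpi,\theta,\zeta)$. By \eqref{eq:phi} and \eqref{eq:eta},
\[
Q=I-(1-\kappa)\nu\nu^\T+\frac sm(ee^\T+\tau ff^\T)+O(s^2).
\]
At the endpoint, the differential is therefore
\begin{equation}\label{eq:dQ}
\begin{split}
\dd Q={}&\frac{\dd s}m(ee^\T+\tau_0ff^\T)+\frac{\eps\,\dd\theta}mff^\T+\dd\kappa\,\nu\nu^\T+\frac{(1-\kappa)\,\dd m}{2\sqrt{m(1-m)}}(e\nu^\T+\nu e^\T)\\
&+O(\eps)\,|(\dd s,\eps\,\dd\theta,\dd\varpi)|+O(\eps^2)\,|\dd\zeta|.
\end{split}
\end{equation}
The four matrices in the first line form a basis of the invariant symmetric matrices. So $(Q,\zeta)$ is a system of local coordinates.

\begin{lem}\label{lem:match}
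For small $\delta\ne0$, the matrix $Q_\delta$ is the constraint of an admissible arc whose type is the sign of $\delta$. These arcs can be chosen so that, for constants $l_\pm>0$,
\[
\sigma=(l_\pm+o(1))|\delta|^{1/\omega},\qquad\zeta=\big(c_\pm(l_\pm/\eps)^{5-\omega}\zeta^*(\eps)+o(1)\big)|\delta|^{\alpha-1}\quad\text{at the endpoint}.
\]
\end{lem}

\begin{proof}
Let $\Psi(Q)$ be the coordinates $(s,\hat\varpi,\theta)$ of the point $(Q,0)$. The map $\Psi$ is a local diffeomorphism. Since $e^\T Be=m$ and $f^\T Bf=-1$, equation \eqref{eq:dQ} gives
\[
\Psi(Q_\delta)=\big(\eps+O(\delta),\ \varpi_0+O(\delta),\ -(k+o(1))\delta\big),\qquad k=\frac{m_0(1+m_0\tau_0)}\eps+O(1)>0.
\]
Define $l_\pm$ by $k_\pm\theta^*(\eps)(l_\pm/\eps)^\omega=k$, and fix $0<\vartheta<1$. Consider the arcs of type $\pm$ stopped at $s=S$, with parameters in the box
\[
|S-\eps|\le|\delta|^{1/2},\qquad\|\varpi_\ini-\varpi_0\|_\infty\le|\delta|^{1/2},\qquad1-\vartheta\le\frac\sigma{l_\pm|\delta|^{1/\omega}}\le1+\vartheta.
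\]
On this box $\sigma^{\omega_\ini-\omega}\to1$ uniformly. By Lemma~\ref{lem:passage}, $\zeta=o(\delta)$ at the endpoint, and the constraint $Q$ satisfies
\[
\Psi(Q)=\big(S+O(\delta),\ \varpi_\ini+O(\delta),\ \mp(k+o(1))(\sigma/l_\pm)^\omega\big).
\]
For small $|\delta|$, each component of $\Psi(Q)-\Psi(Q_\delta)$ has opposite signs on the corresponding pair of faces. Proposition~\ref{prop:PM} gives an arc with $Q=Q_\delta$. It is admissible by Lemma~\ref{lem:admissible}. Let $\vartheta\to0$ slowly with $\delta$, and apply Lemma~\ref{lem:passage} with $(5-\omega)/\omega=\alpha-1$.
\end{proof}

We must also check that this displacement of $\zeta$ is seen by the free energy.

\begin{lem}\label{lem:seen}
At the point $(Q_0,0)$, consider the tangent vector with $\dd Q=0$ and $\dd\zeta=\zeta^*(\eps)$. Then
\[
\langle\dd\Lambda,B\rangle=\frac{(1+m_0\tau_0)(1+\tau_0^3)}{8\tau_0}\,\eps^4+O(\eps^5).
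\]
\end{lem}

\begin{proof}
Since $\dd D=-\dd\Phi$, we have $\dd\Lambda=\cL\,\dd\Phi$. By \eqref{eq:dQ}, $(\dd s,\eps\,\dd\theta,\dd\varpi)=O(\eps^2)$. So $\dd\tau=O(\eps)$, $\dd\rho=1+O(\eps)$ and $\dd Y=O(1)$.

We first treat the direction $\nu$. By \eqref{eq:phi}, $\dd(\Phi\nu)=O(\eps^4)$. Differentiating $Q\nu=\Phi\nu+\kappa\nu$ gives $(Q-\kappa)\dd\nu-\nu\,\dd\kappa=O(\eps^4)$. Since $\dd\nu$ is parallel to $e$, it follows that $\dd\nu=O(\eps^4)$ and $(\dd\Phi)\nu=O(\eps^4)$. From $Z\nu=s^5Y$ we get $(\dd Z)\nu=O(\eps^5)$. Now apply the identity
\[
\dd Z=D\,\dd\Lambda\,D+\dd\Phi\,\xi'(\Phi)D+D\xi'(\Phi)\,\dd\Phi
\]
to $\nu$. Since $\dd\Phi=O(\eps^2)$ and $\xi'(\Phi)\nu=O(\eps^3)$, we obtain $(\dd\Lambda)\nu=O(\eps^5)$.

Next, $\dd t=-\dd y$ and $e^\T\dd\Phi\,e=\dd\eta$. By \eqref{eq:eta},
\[
\dd t=-\frac{\eps^2}{4\tau_0}+O(\eps^3),\qquad\dd s=m\,\dd\eta+O(\eps^4)=\frac{m_0\tau_0\eps^2}4+O(\eps^3).
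\]
Using \eqref{eq:blocks} for $y^{-2}$,
\[
f^\T\dd\Lambda\,f=\frac{st}2\Big(\frac{\dd t}{t'}-\dd s\Big)=-\frac{1+\tau_0^3}{8\tau_0}\,\eps^4+O(\eps^5).
\]
Finally $\langle\dd\Lambda,\Phi'\rangle=\langle\dd\Phi,\cL\Phi'\rangle=0$, so $e^\T\dd\Lambda\,e=-\tau_0f^\T\dd\Lambda\,f+O(\eps^5)$. The claim follows from $e^\T Be=m$ and $f^\T Bf=-1$.
\end{proof}

\subsection{Summary of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps$ so small that the quantity in Lemma~\ref{lem:seen} is positive. Let $\Lambda_\delta$ be the multiplier of the arc in Lemma~\ref{lem:match}, or of the critical arc if $\delta=0$. By Lemma~\ref{lem:verify}(a), the function $\delta\mapsto F(Q_\delta,0)$ is Lipschitz near $0$, and its derivative equals $\frac12\langle\Lambda_\delta,B\rangle$ wherever it exists.

The multiplier is a smooth function $\Lambda(Q,\zeta)$. Expanding in $\zeta$ and using Lemmas~\ref{lem:match} and~\ref{lem:seen},
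\[
\langle\Lambda_\delta,B\rangle=\langle\Lambda(Q_\delta,0),B\rangle+\big(c_\pm l'_\pm+o(1)\big)|\delta|^{\alpha-1}
\]
with $l'_\pm>0$. The first term is smooth in $\delta$. Replacing it by a Taylor polynomial and integrating proves the expansion in (a), with $C_\pm$ a nonzero multiple of $c_\pm$. If $\alpha\notin\mathscr E$, then $m_0\notin\mathscr M$, and $(C_+,C_-)\ne(0,0)$ by Lemma~\ref{lem:passage}.

By Lemma~\ref{lem:verify}(b), the susceptibility equals $y(0)$. This is $1$ for $\delta\le0$. For $\delta>0$, \eqref{eq:y0} gives
\[
y(0)=(1+\sigma^2/4)^{-1/2}=1-\big(l_+^2/8+o(1)\big)\delta^{2\alpha/5}.
\]

It remains to rescale to unit diagonal. The numbers $\lambda_j=(Q_\delta)_{jj}$ do not depend on $\delta$, and $\lambda_1=\lambda_2$. The rescaling changes $F$ by a constant, and divides both $\delta$ and the susceptibility by $\lambda_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
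On at least one side of $0$, the difference $F(Q_\delta,0)-P(\delta)$ is asymptotic to a nonzero multiple of $|\delta|^\alpha$. Since $\alpha$ is irrational, both claims follow from Proposition~\ref{prop:suban}.
\end{proof}

\appendix
\section{Appendix --- Standard Facts}\label{app}

\begin{proposition}[Fidelity]\label{prop:fid}
For $V,P\ge0$ and $D>0$, we have $2\Fid(V,P)\le\langle V,D^{-1}\rangle+\langle P,D\rangle$. If $V=DPD$, then $\Fid(V,P)=\langle V,D^{-1}\rangle$.
\end{proposition}

\begin{proof}
The number $\Fid(V,P)$ is the trace norm of $(P^{1/2}D^{1/2})(D^{-1/2}V^{1/2})$. It is at most the product of the Frobenius norms of the two factors. If $V=DPD$, then $V^{1/2}PV^{1/2}=(V^{1/2}D^{-1}V^{1/2})^2$.
\end{proof}

\begin{proposition}[Unstable curves \cite{HPS,IY}]\label{prop:unstable}
Consider a smooth family of smooth vector fields with a smooth family of equilibria. Suppose that each linearization has one simple positive eigenvalue, and that all its other eigenvalues have non-positive real part. Then each equilibrium has a unique local smooth invariant curve tangent to the unstable eigenvector. The curve depends smoothly on the parameters. For an analytic family of planar saddles, it is analytic and depends analytically on the parameters.
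\end{proposition}

\begin{proposition}[Poincar\'e--Dulac normal form with parameters \cite{Arn,Bru}]\label{prop:PD}
Consider an analytic family of planar nodes with eigenvalues $-\omega(m)>\omega(m)-5$, both negative. For $m$ near $m_1$, there are local coordinates $(p,q)$, analytic jointly in the point and in $m$, in which
\[
\dot p=-\omega(m)p,\qquad\dot q=(\omega(m)-5)q+c(m)p^j,
\]
with $c$ analytic. If $5/\omega(m_1)$ is an integer, then $j=5/\omega(m_1)-1$. Otherwise one can take $c=0$ and $j=2$.
\end{proposition}

\begin{proposition}[Poincar\'e--Miranda \cite{Kul}]\label{prop:PM}
A continuous map from a box in $\R^k$ to $\R^k$ has a zero if, for every $i$, its $i$th component is positive on one of the two faces orthogonal to the $i$th axis and negative on the other.
\end{proposition}

\begin{proposition}[Subanalytic functions \cite{vdD}]\label{prop:suban}
The globally subanalytic functions include the restrictions of analytic functions to compact semianalytic sets. They are closed under sums, and under infima and suprema in a variable when these are finite. On a right neighborhood of $0$, such a function of one variable either vanishes or is asymptotic to $c\,\delta^q$, with $c\ne0$ and $q$ rational. The same dichotomy holds for every bounded function that is subanalytic near $0$.
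\end{proposition}

\end{document}
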